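\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathbb V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cU}{\mathcal U}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\title{Exact asymptotics for the expected supremum of empirical processes indexed by Hölder classes of any smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the first-order asymptotics of the expected supremum of the empirical process indexed by a Hölder ball, for every dimension $d$, every smoothness $\alpha\le d/2$ and every distribution on a bounded convex set. At the critical smoothness $\alpha=d/2$ the rate depends on the parity of the dimension: it is $\log n/\sqrt n$ for odd $d$ and $\sqrt{\log n/n}$ for even $d$. Below it, the rate is $n^{-\alpha/d}$. In all cases the normalized expectation converges. The limit is a constant multiple of $\int\rho^{1-\alpha/d}$, where $\rho$ is the density of the absolutely continuous part of the distribution, except possibly for even integers $\alpha<d/2$, where we give a variational formula. In the even critical case the constant is identified through a Bellman inequality.
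\end{abstract}

\section{Introduction}

The integral probability metric (IPM) generated by a class of smooth functions is a standard measure of the distance between a sample and its distribution. Let $X_1,\dots,X_n$ be independent with law $P$ on a bounded convex subset of $\R^d$, and let $\mathbb X_n(f)=\frac1n\sum_i f(X_i)-\int f\,dP$. Schreuder \cite[Theorem 4]{Sch} showed that the expected supremum of $\mathbb X_n$ over a Hölder ball of smoothness $\alpha$ is at most a constant times $n^{-\alpha/d}$, $n^{-1/2}\log n$ or $n^{-1/2}$, according as $\alpha<d/2$, $\alpha=d/2$ or $\alpha>d/2$; see also Kloeckner \cite[Theorem C]{Klo}. For $\alpha>d/2$ the ball is a Donsker class, and the central limit theorem gives the exact asymptotics \cite{VW}. We study the range $\alpha\le d/2$.

In this range, the exact limits that we know of concern $\alpha\le1$, where the supremum is essentially a transport cost. For $\alpha<d/2$ they go back to Dobrić and Yukich \cite{DY}, Barthe and Bordenave \cite{BB} and Dereich, Scheutzow and Schottstedt \cite{DSS}. Non-uniform laws require a comparison of boundary conditions, which is discussed in \cite{HW}. Goldman and Trevisan \cite{GT} treat general laws when $d=1$ and $\alpha\ne1/2$. For $(\alpha,d)=(1,2)$ the rate $\sqrt{\log n/n}$ is due to Ajtai, Komlós and Tusnády \cite{AKT}. The limit for the uniform law was found only recently, by Armegioiu, Goldman, Grotto and Trevisan \cite{AGGT} on the torus and by Huang, Wang, Wu and Meng \cite{HWWM} on the square. For higher smoothness, Bobkov and Ledoux \cite{BL2} obtain rates for Zolotarev distances on the torus by Fourier analysis.

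The main result of this note replaces the upper bound of \cite{Sch} by a limit, for all $\alpha\le d/2$ and all $P$. It shows that the factor $\log n$ is necessary in every odd dimension, and that the correct factor is $\sqrt{\log n}$ in every even dimension. Kantorovich duality is not available for $\alpha>1$, so the proofs work directly with test functions.

Section~\ref{sec:primer} recalls the facts on Hölder classes that we need. Section~\ref{sec:tools} introduces Poisson processes and a problem on the unit cube that defines the constants. The main theorem is stated in Section~\ref{sec:main}, and Section~\ref{sec:ext} gives two extensions. The longer proofs are in the appendix.

\subsection*{Notations}
We write $\alpha=\ell+s$ with $\ell$ an integer and $s\in(0,1]$. Unless stated otherwise, $0<\alpha\le d/2$, and $\theta=1-\alpha/d$. The set $\cX\subset\R^d$ is bounded and convex with non-empty interior, and $Q=(0,1)^d$. We fix a norm $\|\cdot\|$ on $\R^d$, with dual norm $\|\cdot\|_*$. Euclidean norms and Lebesgue measure are written $|\cdot|$. The Euclidean unit ball has volume $\omega_d$, and $c_d=\omega_d/(2\pi)^d$. The average of a function $a$ over the Euclidean unit sphere is $\langle a\rangle$. For a symmetric matrix $A$ we put $A[w]=w\cdot Aw$. For $t\ge2$ let
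\[
r(t)=\begin{cases}
t^{-\alpha/d}&\text{if }\alpha<d/2,\\
t^{-1/2}\log t&\text{if }\alpha=d/2\text{ and $d$ is odd},\\
t^{-1/2}\sqrt{\log t}&\text{if }\alpha=d/2\text{ and $d$ is even},
\end{cases}
\qquad b(t)=t\,r(t).
\]
Thus $b(ct)/b(t)\to c^\theta$ and $\sqrt t=o(b(t))$ as $t\to\infty$. Constants $c,C$ may change from line to line and never depend on $n$ or $t$.

\section{Background on Hölder classes and their IPM}\label{sec:primer}

\subsection{Hölder classes}
For a function $f$ on a convex set, let
\[
|f|_\ell=\max_{|\beta|\le\ell}\|D^\beta f\|_\infty,\qquad
[f]=\max_{|\beta|=\ell}\sup_{x\ne y}\frac{|D^\beta f(x)-D^\beta f(y)|}{\|x-y\|^s},\qquad
\|f\|_{\cH^\alpha}=|f|_\ell+[f].
\]
A subscript indicates the set when needed. As in \cite{Sch}, $\cH^\alpha(L)$ is the class of $f\in C^\ell(\cX)$ with $\|f\|_{\cH^\alpha}\le L$.

When $\alpha=k$ is an integer, the constraint on $[f]$ is local. Let $\V$ be the Euclidean space of arrays $(z_\beta)_{|\beta|=k}$ and put
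\[
\nabla^kf=(D^\beta f)_{|\beta|=k},\qquad v(\xi)=(\xi^\beta)_{|\beta|=k},\qquad
N(z)=\max_{|\gamma|=k-1}\big\|(z_{\gamma+e_j})_{j\le d}\big\|_*.
\]
Then $N$ is a norm on $\V$ and $[f]=\operatorname{ess\,sup}N(\nabla^kf)$. We denote by $K$ the closed unit ball of $N$.

We use the extension theorem of Whitney and Glaeser \cite{Whi,Gla}. It concerns functions $(f_\beta)_{|\beta|\le\ell}$ on a closed set $E$ that satisfy
\begin{equation}\label{eq:whitney}
\Big|f_\beta(y)-\sum_{|\gamma|\le\ell-|\beta|}f_{\beta+\gamma}(x)\frac{(y-x)^\gamma}{\gamma!}\Big|\le A|x-y|^{\alpha-|\beta|},\qquad x,y\in E,
\end{equation}
and provides $\tilde f\in C^\ell(\R^d)$ with $D^\beta\tilde f=f_\beta$ on $E$ and $[\tilde f]\le CA$, where $C$ does not depend on $E$. By Taylor's formula and a cut-off, the elements of $\cH^\alpha(1)$ therefore extend to $\R^d$ with a common compact support and norm at most $C_{\cX}$.

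\subsection{Integral probability metrics}
Let $P_n=\frac1n\sum_i\delta_{X_i}$. The quantity we study is
\[
d_{\cH^\alpha(L)}(P_n,P)=\sup_{f\in\cH^\alpha(L)}|\mathbb X_n(f)|.
\]
It is proportional to $L$, and the absolute value can be dropped because the class is symmetric. All classes below are separable in the uniform norm, so the suprema are measurable.

\section{Poisson processes, uniform bounds and the cell problem}\label{sec:tools}

\subsection{Poisson processes}
For a finite measure $\mu$, let $Z_\mu$ be a Poisson random measure with intensity $\mu$, minus $\mu$. We write $Z_t$ when $\mu$ is $t$ times Lebesgue measure on $Q$. The following facts are standard \cite{LP}. In them, $\mathcal F$ is a uniformly bounded class.
\begin{itemize}
\item[(P1)] For $j\ge2$, the joint cumulant of $Z_\mu(f_1),\dots,Z_\mu(f_j)$ is $\int f_1\cdots f_j\,d\mu$. The expected total variation of $Z_\mu$ is at most $2\mu(\R^d)$.
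\item[(P2)] The map $\mu\mapsto\E\sup_{\mathcal F}Z_\mu(f)$ is nondecreasing and subadditive, by superposition and Jensen's inequality.
\item[(P3)] $\operatorname{Var}(\sup_{\mathcal F}Z_\mu(f))\le\mu(\R^d)\sup_{\mathcal F}\|f\|_\infty^2$, by the Poincaré inequality for Poisson processes.
\end{itemize}
Put $\cE(\mu)=\E\sup_{f\in\cH^\alpha(1)}Z_\mu(f)$. Replacing $n$ by an independent Poisson variable of mean $n$ adds or removes at most $\sqrt n$ points on average. Hence
\begin{equation}\label{eq:depoisson}
\big|n\,\E\,d_{\cH^\alpha(1)}(P_n,P)-\cE(nP)\big|\le\sqrt n.
\end{equation}

\subsection{Uniform bounds}
The first lemma is the bound of \cite{Klo,Sch}, sharpened in even dimension by the Fourier argument of \cite{BL1,BL2}. We do not claim it as new.

\begin{lem}\label{lem:uniform}
If $\mu$ is a measure on $\cX$ of mass at most $t$, and $t\ge2$, then $\cE(\mu)\le C_\cX b(t)$. For $\alpha>d/2$ one has $\cE(\mu)\le C_\cX\sqrt t$.
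\end{lem}

\begin{proof}
After extension and dilation, the functions $f$ are $\mathbb Z^d$-periodic with norm at most $C$. Let $S_j$ be the Fourier multiplier with symbol $\psi(2^{-j}\xi)$, $\xi\in2\pi\mathbb Z^d$, where $\psi$ is smooth, even, supported in the unit ball and equal to $1$ near $0$. By Taylor's formula, $\|f-S_jf\|_\infty\le C2^{-j\alpha}$. Choose $j_t$ with $2^{j_t}\asymp t^{1/d}$. By (P1),
\begin{equation}\label{eq:tail}
\E\sup_f|Z_\mu(f-S_{j_t}f)|\le Ct^{1-\alpha/d}.
\end{equation}
Each Fourier coefficient of $Z_\mu$ has second moment at most $t$. The constant $S_0f$ thus contributes at most $C\sqrt t$, and the Cauchy--Schwarz inequality gives
\[
\E\sup_f|Z_\mu(S_jf-S_{j-1}f)|\le C\sqrt t\,2^{j(d/2-\alpha)}.
\]
Summing over $j\le j_t$ settles all cases except that of an integer $\alpha=d/2$. In that case $\sum_\xi(1+|\xi|)^d|\hat f(\xi)|^2\le C$, and one application of Cauchy--Schwarz bounds the contribution of $S_{j_t}f$ by
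$C\big(t\sum_{|\xi|\le2^{j_t}}(1+|\xi|)^{-d}\big)^{1/2}\le C\sqrt{t\log t}$.
\end{proof}

\begin{lem}\label{lem:small}
Let $E$ be a finite union of disjoint cubes and $\mu$ a finite measure on $E$. Let $\mathcal F$ be a class with $\sup_{\mathcal F}[f]_q\le A$ and $\sup_{\mathcal F}|f|_{\ell,q}<\infty$ for each of these cubes $q$. Then
\[
\limsup_{t\to\infty}\frac{\E\sup_{\mathcal F}|Z_{t\mu}(f)|}{b(t)}\le CA\,|E|^{\alpha/d}\mu(E)^\theta,
\]
where $C$ depends only on $\alpha$, $d$ and $\|\cdot\|$.
\end{lem}

\begin{proof}
On each cube, subtract from $f$ its Taylor polynomial of degree $\ell$ at the center. These polynomials contribute $O(\sqrt t)$. By rescaling and Lemma~\ref{lem:uniform}, the remainder on $q$ contributes at most $CA|q|^{\alpha/d}b(t\mu(q))$ for large $t$, if $\mu(q)>0$. Sum over $q$ and use Hölder's inequality.
\end{proof}

\subsection{The cell problem}
\begin{definition}
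If $\alpha=k$ is an integer and $z\in K$, let
\[
\cG(z)=\{g\in C_c^\infty(Q): z+\nabla^kg\in K\text{ everywhere}\}.
\]
If $\alpha$ is not an integer, we allow only $z=0$ and let $\cG(0)=\{g\in C_c^\infty(Q):[g]\le1\}$. In both cases,
$\Phi(t,z)=\E\sup_{g\in\cG(z)}Z_t(g)$.
\end{definition}

By mollification, the supremum is unchanged if $g$ is only compactly supported and of class $\cH^\alpha$. Lemma~\ref{lem:uniform} gives $0\le\Phi(t,z)\le Cb(t)$. Convex combinations of test functions show that $\Phi(t,\cdot)$ is concave. On a cube of side $h$, with intensity $\lambda$ and with the constraint multiplied by $m>0$, the corresponding expectation is
\begin{equation}\label{eq:scaling}
m\,h^\alpha\,\Phi(\lambda h^d,z/m).
\end{equation}

\begin{definition}
Let $d$ be even and $k=d/2$. We denote by $\cU$ the set of functions $U$, smooth on a neighborhood of $K$, such that for every $z\in K$ the matrix $-D^2U(z)$ is positive definite and
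\begin{equation}\label{eq:bellman}
U(z)\ge\Big\langle\frac1{-D^2U(z)[v]}\Big\rangle.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:cell}
The limit $\phi(z)=\lim_{t\to\infty}\Phi(t,z)/b(t)$ exists for $z=0$ and, if $\alpha$ is an integer, for all $z$ in the interior of $K$. Moreover $0<\phi(0)<\infty$. If $d$ is even and $\alpha=d/2$, then
\[
\phi(z)=\sqrt{c_d}\,\inf_{U\in\cU}U(z).
\]
\end{theorem}

\section{Main result}\label{sec:main}

Set $\kappa=\phi(0)\in(0,\infty)$. This constant depends only on $\alpha$, $d$ and $\|\cdot\|$.

\begin{theorem}\label{thm:main}
Let $\cX\subset\R^d$ be a bounded convex set with non-empty interior and let $0<\alpha\le d/2$. Let $P$ be any probability distribution on $\cX$, and let $\rho$ be the density of its absolutely continuous part. Then
\[
\lim_{n\to\infty}\frac{\E\big[d_{\cH^\alpha(L)}(P_n,P)\big]}{r(n)}=L\,\cI(\rho),
\]
where $\cI$ is as follows.
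\begin{itemize}
\item[(i)] If $\alpha=d/2$, or if $\alpha$ is not an even integer, then
\[
\cI(\rho)=\kappa\int_\cX\rho^{1-\alpha/d}.
\]
For even $d$ and $\alpha=d/2$, the constant is $\kappa=\sqrt{c_d}\,\inf_{U\in\cU}U(0)$.
\item[(ii)] If $\alpha=k<d/2$ is an even integer, then, with $m_u=1-|u|_\ell$,
\begin{equation}\label{eq:variational}
\cI(\rho)=\sup_{\|u\|_{\cH^\alpha}<1}\ \int_\cX\rho^{1-\alpha/d}\,m_u\,\phi\Big(\frac{\nabla^ku}{m_u}\Big).
\end{equation}
This quantity lies between $\kappa\int\rho^{1-\alpha/d}$ and $2\kappa\int\rho^{1-\alpha/d}$.
\end{itemize}
\end{theorem}

Lemma~\ref{lem:uniform} and \eqref{eq:depoisson} give $\E\,d_{\cH^\alpha(L)}(P_n,P)\le C_\cX L\,r(n)$ for all $n\ge2$ and all $P$. Theorem~\ref{thm:main} shows that a fixed $P$ attains this rate if and only if it is not singular. In case (i) the limit does not depend on the shape of $\cX$. By Hölder's inequality its largest value is $\kappa L|\cX|^{\alpha/d}$, attained only by the uniform distribution.

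The role of parity can be described as follows. At $\alpha=d/2$, each of the roughly $\log n$ dyadic scales offers a gain of order $n^{-1/2}$. For odd $d$ the exponent $\alpha$ is not an integer, and one Hölder function can collect all these gains. For even $d$ the top derivatives of the different scales add up like the steps of a martingale, which has to stay in $K$.

In case (ii), the function $u$ describes the macroscopic shape of a nearly optimal test function. The choice $u=0$ is optimal whenever $\phi$ is even. We do not know whether it is optimal for even integers $\alpha<d/2$.

\begin{rem}
Suppose that $d$ is even and $\alpha=d/2$. If $A$ is positive definite and $A[z]<1$ on $K$, then $U(z)=\langle1/A[v]\rangle^{1/2}(1-A[z])^{1/2}$ belongs to $\cU$. For the Euclidean norm, take $A[z]=(1-\eps)d^{1-k}\sum_\beta\frac{k!}{\beta!}z_\beta^2$ and let $\eps\to0$. This gives the explicit bound
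\[
\kappa\le(c_d\,d^{k-1})^{1/2}\le d^{-1/2}\big(e/(2\pi)\big)^{d/4}.
\]
\end{rem}

\begin{rem}
For $d=1$ and $\alpha=1/2$, the order $\sqrt{\log n/n}$ is stated in \cite[Section 1.3]{GT}. The elementary lower bound at the end of Section~\ref{sec:odd} shows that the order is in fact $\log n/\sqrt n$.
\end{rem}

Several ideas in the proofs have earlier sources. Subadditivity and approximation by step densities go back to \cite{BHH}. Cell problems with a prescribed mean gradient are standard in homogenization \cite{DM}. For $(\alpha,d)=(1,2)$, the description by a martingale control problem across scales, its Bellman equation and the use of gradient truncation appear in \cite{AGGT}. In that case, for the Euclidean norm, \eqref{eq:bellman} is the Monge--Ampère inequality $U\sqrt{\det D^2U}\ge1$. The proof in \cite{AGGT} uses Wiener chaos and a radial solution of the Bellman equation. We have no such solution in higher dimension. We show instead that the lower limit of the cell problem, once mollified, satisfies \eqref{eq:bellman}, and that every $U\in\cU$ bounds the upper limit. The second step combines a Bellman function along the heat flow, as in \cite{PV}, with the constant rank of the curl operator, as in \cite{FM}.

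\section{Some extensions}\label{sec:ext}

The limit also holds along almost every sample sequence. It has a counterpart for the Rademacher complexity, where even integers are no longer exceptional. Let $\sigma_1,\sigma_2,\dots$ be independent random signs, independent of the sample.

\begin{theorem}\label{thm:ext}
Under the assumptions of Theorem~\ref{thm:main}:
\begin{itemize}
\item[(a)] $d_{\cH^\alpha(L)}(P_n,P)/r(n)\to L\,\cI(\rho)$ almost surely.
\item[(b)] There is $\kappa'\in(0,\infty)$, depending only on $\alpha$, $d$ and $\|\cdot\|$, such that
\[
\lim_{n\to\infty}\frac1{r(n)}\,\E\sup_{f\in\cH^\alpha(L)}\frac1n\sum_{i=1}^n\sigma_if(X_i)=L\kappa'\int_\cX\rho^{1-\alpha/d}.
\]
If $\alpha=d/2$, then $\kappa'=\kappa$.
\end{itemize}
\end{theorem}

Thus, at the critical smoothness and for non-singular $P$, the factor $2$ in the symmetrization inequality can asymptotically be replaced by $1$.

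\section{Appendix: proofs}

Throughout, $\varphi$ is a smooth even probability density supported in the unit ball, and $\varphi_a=a^{-d}\varphi(\cdot/a)$. When $1/\delta\ge5$ is an integer, $\chi_\delta\in C_c^\infty((\delta,1-\delta)^d)$ takes values in $[0,1]$ and equals $1$ on $[2\delta,1-2\delta]^d$. The rest of $Q$ is a union of cubes of total volume at most $4d\delta$, which we call the boundary layer.

\subsection{Two additional lemmas}

The first lemma shows that boundary conditions are irrelevant when $\alpha$ is not an integer. Let $\mathcal P_j$ be the space of functions on $Q$ that are polynomial of degree at most $\ell$ on each dyadic cube of side $2^{-j}$. Let $\Pi_j$ be the orthogonal projection of $L^2(Q)$ onto $\mathcal P_j$. By Taylor's formula, $\|f-\Pi_jf\|_\infty\le C2^{-j\alpha}[f]_Q$ and $|f-\Pi_0f|_\ell\le C[f]_Q$. Put
\[
F(t)=\E\sup_{[f]_Q\le1}Z_t(f-\Pi_0f).
\]
Define $\Phi_{\delta,\eta}(t)$ like $\Phi(t,0)$, with the extra requirements that $g$ be supported in $[\delta,1-\delta]^d$ and that $|g|_\ell\le\eta$. Clearly $\Phi_{\delta,\eta}(t)\le\Phi(t,0)\le F(t)+C\sqrt t$.

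\begin{lem}\label{lem:boundary}
Suppose that $\alpha$ is not an integer.
\begin{itemize}
\item[(a)] For every $\eta>0$, $\limsup_{t\to\infty}(F(t)-\Phi_{\delta,\eta}(t))/b(t)\le C\delta$, with $C$ independent of $\delta$ and $\eta$. In particular $F(t)-\Phi(t,0)=o(b(t))$.
\item[(b)] Let $\eta\le c\delta^s$. If the cubes $a_q+hQ$ are disjoint, $h\le1$, and each $g_q$ is admissible for $\Phi_{\delta,\eta}$, then $g=\sum_qh^\alpha g_q((\cdot-a_q)/h)$ satisfies $[g]\le1$ and $|g|_\ell\le\eta$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $[f]_Q\le1$ and $\Pi_0f=0$. Extend $f$ to $\R^d$ with norm at most $C$. For a large integer $m$ put
\[
w_j=f-f*\varphi_{2^{-j}},\qquad w=\frac1m\sum_{j=m+1}^{2m}w_j.
\]
We have $|w_j|_\ell\le C2^{-js}$. For $|\beta|=\ell$, the function $D^\beta f*\varphi_{2^{-j}}$ is $C2^{j(1-s)}$-Lipschitz. Hence, for $x,y\in Q$ and $a=\|x-y\|>0$,
\begin{align*}
|D^\beta w_j(x)-D^\beta w_j(y)|&\le\min\{C2^{-js},\,a^s+C2^{j(1-s)}a\}\\
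&\le a^s\big(1+C\min\{(2^ja)^{-s},(2^ja)^{1-s}\}\big).
\end{align*}
Since $0<s<1$, the sum over $j$ of the last minimum is bounded uniformly in $a$. Thus $[w]_Q\le1+C/m$ and $|w|_\ell\le C2^{-ms}$. By the Leibniz rule there are numbers $\eps_m\to0$, independent of $f$, such that $[\chi_\delta w]\le1+\eps_m$ and $|\chi_\delta w|_\ell\le\eps_m$.

Now write $f=\chi_\delta w+(1-\chi_\delta)w+(f-w)$, with $m$ large. The first term contributes at most $(1+\eps_m)\Phi_{\delta,\eta}(t)$ to $F(t)$. The second has seminorm at most $3$ and vanishes off the boundary layer, so it contributes at most $(C\delta+o(1))b(t)$ by Lemma~\ref{lem:small}. The third has $\cH^d$-norm at most $C_m$, so it contributes $O(\sqrt t)$ by Lemma~\ref{lem:uniform}. Let $t\to\infty$ and then $m\to\infty$.

(b) If $x$ and $y$ lie in the supports of different summands, then $\|x-y\|\ge c'\delta h$, while $|D^\beta g(x)-D^\beta g(y)|\le2\eta h^s$ for $|\beta|=\ell$. For any other pair, at most one summand is involved.
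\end{proof}

The second lemma is a standard Lipschitz truncation.

\begin{lem}\label{lem:trunc}
Let $\alpha=k$ be an integer, $S\subset Q$ compact and $\delta>0$. There are a compact set $S'\subset Q$ and a constant $C$ with the following property. For every smooth $g$ supported in $S$, there is $\tilde g$ supported in $S'$ with
\[
[\tilde g]\le\delta,\qquad\|\nabla^k(g-\tilde g)\|_2\le C\|\nabla^kg\|_6^3.
\]
\end{lem}

\begin{proof}
Let $2a$ be the distance from $S$ to $\partial Q$, and let $S'$ be the closed $a$-neighborhood of $S$. Let $\lambda=c\delta$ with $c$ small. If $\|\nabla^kg\|_6>\lambda\omega_da^d$, take $\tilde g=0$. Otherwise let $\mathcal M$ be the centered maximal function of $|\nabla^kg|$. The closed set $E=\{\mathcal M\le\lambda\}$ then contains the complement of $S'$.

The pointwise inequality of \cite{BH} bounds the left side of \eqref{eq:whitney}, for $f_\beta=D^\beta g$, by $C|x-y|^{k-|\beta|}(\mathcal M(x)+\mathcal M(y))$. The extension theorem gives $\tilde g$ with $\tilde g=g$ on $E$ and $[\tilde g]\le C\lambda\le\delta$. Since $\nabla^k\tilde g=\nabla^kg$ almost everywhere on $E$, the maximal inequality yields
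\[
\|\nabla^k(g-\tilde g)\|_2^2\le C\int_{\{\mathcal M>\lambda\}}\mathcal M^2\le C\lambda^{-4}\|\nabla^kg\|_6^6.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cell} for $\alpha<d/2$}

Suppose first that $\alpha$ is an integer. Split $Q$ into $m^d$ equal cubes and add test functions supported in them. By \eqref{eq:scaling}, $\Phi(tm^d,z)\ge m^{d-\alpha}\Phi(t,z)$. Since $\Phi$ is nondecreasing in $t$,
\[
\liminf_{t'\to\infty}\frac{\Phi(t',z)}{b(t')}\ge\frac{\Phi(t,z)}{b(t)}\qquad\text{for every }t\ge2.
\]
The limit therefore exists. If $\alpha$ is not an integer, Lemma~\ref{lem:boundary}(b) gives the same inequality for $z=0$ with $\Phi_{\delta,\eta}(t)$ on the right. By part (a), the upper and lower limits differ by at most $C\delta$, so they coincide. In both cases the right side is positive at $z=0$, because $\E|Z_t(g)|>0$ for $g\ne0$. \qed

\subsection{Proof of Theorem~\ref{thm:cell} for $\alpha=d/2$ and odd $d$}\label{sec:odd}

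Let $W$ be Gaussian white noise on $Q$ and put
\[
G(J)=\E\sup_{[f]_Q\le1}W(\Pi_Jf-\Pi_0f).
\]
Write $\Pi_{J+J'}-\Pi_0=(\Pi_J-\Pi_0)+(\Pi_{J+J'}-\Pi_J)$. On each of the $2^{Jd}$ cubes of side $2^{-J}$, the second term contributes at most $2^{-J(\alpha+d/2)}G(J')$. Hence $G(J+J')\le G(J)+G(J')$, and $G(J)/J$ converges.

Choose $J$ so that $\lambda=t2^{-Jd}$ lies in $[\log t,2^d\log t)$. By (P1),
\[
\E\sup_{[f]_Q\le1}|Z_t(f-\Pi_Jf)|\le C\sqrt{t\lambda}=o(b(t)).
\]
Let $(\pi_i)$ be an orthonormal basis of $\mathcal P_0$. The vector $(Z_\lambda(\pi_i)/\sqrt\lambda)_i$ has identity covariance and is asymptotically Gaussian. It can therefore be coupled with a standard Gaussian vector at $L^2$-distance $\eps_\lambda\to0$. Use this coupling independently on each cube of side $2^{-J}$. Then $D=Z_t/\sqrt t-W$ satisfies $\E D(p)^2\le\eps_\lambda^2\|p\|_2^2$ for all $p\in\mathcal P_J$. By Cauchy--Schwarz, for $1\le j\le J$,
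\[
\E\sup_{[f]_Q\le1}|D(\Pi_jf-\Pi_{j-1}f)|\le C2^{-j\alpha}\eps_\lambda(\dim\mathcal P_j)^{1/2}\le C\eps_\lambda.
\]
So $F(t)=\sqrt t\,G(J)+o(b(t))$, with $J\sim\log t/(d\log2)$. The limit exists by Lemma~\ref{lem:boundary}(a).

For positivity we add up the scales, in the spirit of \cite[Proposition 2.6]{Klo}. Fix a nonzero $\psi\in C_c^\infty(Q)$. For a dyadic cube $q=a_q+2^{-j}Q$, let $\psi_q=\psi(2^j(\cdot-a_q))$. Put
\[
g=\sum_{j=1}^J2^{-j\alpha}\sum_{q\text{ of side }2^{-j}}\operatorname{sign}(Z_t(\psi_q))\,\psi_q.
\]
Here $s=1/2$, so for $|\beta|=\ell$,
\[
|D^\beta g(x)-D^\beta g(y)|\le C\sum_j\min\{2^{-j/2},2^{j/2}|x-y|\}\le C|x-y|^{1/2}.
\]
Thus $g/C\in\cG(0)$. Since $t2^{-jd}\ge1$, the second and fourth moments given by (P1) imply $\E|Z_t(\psi_q)|\ge c\sqrt{t2^{-jd}}$. Hence $\E Z_t(g)\ge cJ\sqrt t$, and $\phi(0)>0$. \qed

\subsection{Proof of Theorem~\ref{thm:cell} for $\alpha=d/2$ and even $d$}

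Let $k=d/2$, $T=\log t$ and $Y=Z_t/\sqrt t$. We identify $Q$ with the torus, on which $Y$ is stationary. Sums over $\xi$ run through $2\pi\mathbb Z^d\setminus\{0\}$, and $\hat Y(\xi)=Y(e^{-\ii\xi\cdot x})$. By (P1), for real $f$,
\begin{equation}\label{eq:moments}
\E Y(f)^2=\|f\|_2^2,\qquad\E Y(f)^4\le3\|f\|_2^4+t^{-1}\|f\|_\infty^2\|f\|_2^2.
\end{equation}
Let $a$ be smooth on $\R^d\setminus\{0\}$ and homogeneous of degree zero. Comparing sums with integrals gives, for $R\ge1$ and $0<\tau\le1$,
\begin{align}
\sum_{|\xi|\le R}a(\xi)|\xi|^{-d}&=d\,c_d\langle a\rangle\log R+O(1),\label{eq:sum1}\\
\tau\sum_\xi a(\xi)|\xi|^{2-d}e^{-2\tau|\xi|^2}&=\tfrac14d\,c_d\langle a\rangle+O(\sqrt\tau).\label{eq:sum2}
\end{align}
The errors are controlled by the $C^1$ norm of $a$ on the sphere.

\begin{lem}[Upper bound]\label{lem:upper}
For $U\in\cU$ and $z\in K$, $\limsup_{t\to\infty}\Phi(t,z)/\sqrt{c_d\,tT}\le U(z)$.
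\end{lem}

\begin{proof}
Let $\eps=t^{-2/d}$, $\Lambda=\sqrt T$, $A(y)=-D^2U(y)$ and $H_\tau=e^{\tau\Delta}$. For $g\in\cG(z)$ put
\[
M=M_\tau=z+\nabla^kH_\tau g,\qquad u(\tau)=\int U(M_\tau)\,dx.
\]
The field $M$ takes values in $K$, has mean $z$ and solves the heat equation. Hence
\begin{gather}
0<u(\tau)\le U(z),\qquad u'(\tau)=\sum_{j=1}^d\int A(M)[\partial_jM]\,dx,\label{eq:u}\\
\int_0^1\!\!\int|\nabla M|^2\,dx\,d\tau\le C,\qquad|\nabla M|^2\le C/\tau.\label{eq:energy}
\end{gather}
We call a term \emph{negligible} if the supremum of its absolute value over $g\in\cG(z)$ has expectation $o(\sqrt T)$.

Several random fields below depend smoothly on a parameter $y\in K$. Each moment bound that we prove for them holds in the same way for every $y$-derivative. By the Sobolev embedding on $K$, it then also holds with $\sup_y$ inside the expectation.

\smallskip\noindent\emph{Step 1: decomposition over scales.}
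Differentiating $Y(H_{2\tau}g)$ in $\tau$ gives
\begin{equation}\label{eq:scales}
Y(g)=2\sum_j\int_\eps^1\!\!\int\partial_jH_\tau g\;\partial_jH_\tau Y\,dx\,d\tau+Y(g-H_{2\eps}g)+Y(H_2g).
\end{equation}
The last two terms have expected supremum $O(1)$. Indeed, $Y(g-S_{j_t}g)$ is handled by \eqref{eq:tail}. For $Y(S_{j_t}g-H_{2\eps}g)$ and $Y(H_2g)$, use Cauchy--Schwarz as in Lemma~\ref{lem:uniform}, noting that the symbol of $S_{j_t}-H_{2\eps}$ is $O(\min\{\eps|\xi|^2,(\eps|\xi|^2)^{-1}\})$.

For $\tau\in[\eps,1]$ and $y\in K$, define the real $\V$-valued fields
\[
J_j(x,y)=\sum_\xi\ii^k\,\frac{A(y)v(\xi)}{A(y)[v(\xi)]}\;\ii\xi_j\,e^{-\tau|\xi|^2}\,\hat Y(\xi)\,e^{\ii\xi\cdot x}.
\]
The symbol of $\nabla^k$ is $\ii^kv(\xi)$. By Parseval's identity, the inner integral in \eqref{eq:scales} equals $\int\partial_jM\cdot J_j(x,0)\,dx$.

\smallskip\noindent\emph{Step 2: replacing $J_j(x,0)$ by $J_j(x,M(x))$.}
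Define a linear map $B(\xi)=\sum_l\xi_lB_l$ on $\V$ by
\[
B(\xi)w=(\xi_pw_{\gamma+e_{p'}}-\xi_{p'}w_{\gamma+e_p})_{|\gamma|=k-1,\ p,p'\le d}.
\]
Then $\sum_lB_l\partial_lM=0$. If $\xi_p\ne0$, an element $w$ of the kernel of $B(\xi)$ is determined by $w_{ke_p}$, so this kernel is $\R v(\xi)$. Thus $B(\xi)^\top$ has range $v(\xi)^\perp$. By constant rank and homogeneity, its pseudo-inverse has norm at most $C/|\xi|$.

The Fourier coefficient of $J_j(\cdot,y)-J_j(\cdot,0)$ at $\xi$ is orthogonal to $v(\xi)$. Using the pseudo-inverse, we can therefore write
\[
J_j(\cdot,y)-J_j(\cdot,0)=\mathsf R+\sum_lB_l^\top\partial_{x_l}\Psi,\qquad
\mathsf R=H_{\Lambda\tau}\big(J_j(\cdot,y)-J_j(\cdot,0)\big).
\]
The fields $\mathsf R$ and $\Psi$ are obtained from $Y$ by Fourier multipliers, bounded respectively by
\[
C|\xi|^{1-k}e^{-\Lambda\tau|\xi|^2}\qquad\text{and}\qquad C|\xi|^{-k}e^{-\tau|\xi|^2}\min\{1,\Lambda\tau|\xi|^2\}.
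\]
The squares of the first sum to at most $C/(\Lambda\tau)$. The squares of the second sum to at most $C\log\Lambda$, and the second itself sums to at most $C\tau^{-d/4}\le C\sqrt t$. By \eqref{eq:moments},
\[
\E\sup_y|\mathsf R(x,y)|^2\le\frac C{\Lambda\tau},\qquad\E\sup_y|D_y\Psi(x,y)|^4\le C\log^2\Lambda.
\]
By \eqref{eq:energy} and Cauchy--Schwarz, the term $\int_\eps^1\!\int\partial_jM\cdot\mathsf R(x,M)$ has expected supremum at most $C\sqrt{T/\Lambda}$.

For the term with $\Psi$, the chain rule gives
\[
(\partial_{x_l}\Psi)(x,M)=\partial_l\big(\Psi(x,M)\big)-D_y\Psi(x,M)\,\partial_lM.
\]
The total derivatives disappear on integration by parts, because $\sum_lB_l\partial_l\partial_jM=0$. By Hölder's inequality and \eqref{eq:energy}, what remains is at most
\[
C\int_\eps^1\!\!\int|\nabla M|^2\sup_y|D_y\Psi|\,dx\,d\tau
\le C\Big(\int_\eps^1\!\!\int\sup_y|D_y\Psi|^4\,dx\,\frac{d\tau}\tau\Big)^{1/4}.
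\]
This does not depend on $g$ and has expectation at most $C(T\log^2\Lambda)^{1/4}$. Both errors are negligible.

Now put $\Upsilon(x,y)=\tau\sum_jA(y)^{-1}[J_j(x,y)]$. For $w>0$ and $p,p'\in\V$ we have $2p\cdot p'\le wA[p]+w^{-1}A^{-1}[p']$. With \eqref{eq:u}, this gives for any positive continuous function $w(\tau)$, up to a negligible term,
\begin{equation}\label{eq:young}
Y(g)\le\int_\eps^1\Big(w\,u'+\frac1{\tau w}\int\Upsilon(x,M(x))\,dx\Big)d\tau.
\end{equation}

\smallskip\noindent\emph{Step 3: replacing $\Upsilon$ by its mean.}
For fixed $y$, \eqref{eq:sum2} and \eqref{eq:bellman} give
\begin{equation}\label{eq:mean}
\E\Upsilon(x,y)=\tau\sum_\xi\frac{|\xi|^2e^{-2\tau|\xi|^2}}{A(y)[v(\xi)]}\le\tfrac14d\,c_d\,U(y)+C\sqrt\tau.
\end{equation}
Let $\tilde\Upsilon=\Upsilon-\E\Upsilon$. The coefficient of $\hat Y(\xi)\hat Y(\xi')e^{\ii(\xi+\xi')\cdot x}$ in $\Upsilon$ is bounded by $Cm_\xi m_{\xi'}$, where
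\[
m_\xi=\sqrt\tau\,|\xi|^{1-k}e^{-\tau|\xi|^2},\qquad\sum_\xi m_\xi^2\le C,\qquad\sum_\xi m_\xi\le C\tau^{-d/4}\le C\sqrt t.
\]
The second and fourth cumulants in (P1) yield, for $a\ge0$,
\[
\E|H_a\tilde\Upsilon(x,y)|^2\le C\sum_{\xi,\xi'}m_\xi^2m_{\xi'}^2e^{-2a|\xi+\xi'|^2}
+\frac Ct\sum_{\zeta\in2\pi\mathbb Z^d}e^{-2a|\zeta|^2}(m*m)_\zeta^2.
\]
For $a=0$ this is at most $C$, by Young's convolution inequality.

For $a=\Lambda\tau$ put $\varrho=1+a^{-1/2}$, so that $\sum_\zeta e^{-2a|\zeta|^2}\le C\varrho^d$. Splitting the sum at $|\xi'|=\varrho$ gives $\sum_{\xi'}m_{\xi'}^2e^{-2a|\xi+\xi'|^2}\le C\tau\varrho^2$ for every $\xi$. Also $m*m\le C$. Since $\tau\ge t^{-2/d}\ge1/t$, we obtain
\[
\E|H_{\Lambda\tau}\tilde\Upsilon(x,y)|^2\le C(\tau\varrho^2+\varrho^d/t)\le C(\tau+1/\Lambda).
\]
Write
\[
\tilde\Upsilon=H_{\Lambda\tau}\tilde\Upsilon+\operatorname{div}_x\Theta,\qquad\Theta=-\int_0^{\Lambda\tau}\nabla H_a\tilde\Upsilon\,da.
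\]
The kernel of $\nabla H_a$ has $L^1$ norm at most $Ca^{-1/2}$, so $\E\sup_y|D_y\Theta|^2\le C\Lambda\tau$. By the chain rule,
\[
\Big|\int(\operatorname{div}_x\Theta)(x,M)\,dx\Big|\le C\int|\nabla M|\sup_y|D_y\Theta|\,dx.
\]
Together with \eqref{eq:energy}, these bounds give
\begin{equation}\label{eq:fluct}
\E\sup_g\int_\eps^1\Big|\int\tilde\Upsilon(x,M)\,dx\Big|\frac{d\tau}\tau\le C\Big(1+\frac T{\sqrt\Lambda}+\sqrt{\Lambda T}\Big)\le CT^{3/4}.
\end{equation}

\smallskip\noindent\emph{Step 4: choice of $w$.}
Fix $\delta>0$ and let $w(\tau)^2=\delta c_dT+\frac12d\,c_d\log(\tau/\eps)$. Then
\[
w'=\frac{d\,c_d}{4\tau w},\qquad w\ge\sqrt{\delta c_dT},\qquad w(1)^2=(1+\delta)c_dT.
\]
By \eqref{eq:young}, \eqref{eq:mean} and \eqref{eq:fluct}, up to a negligible term,
\[
Y(g)\le\int_\eps^1(wu)'\,d\tau\le w(1)u(1)\le\sqrt{(1+\delta)c_dT}\;U(z).
\]
Let $t\to\infty$ and then $\delta\to0$.
\end{proof}

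\begin{lem}[Lower bound]\label{lem:lower}
Let $V(z)=\liminf_{t\to\infty}\Phi(t,z)/\sqrt{c_d\,tT}$. For $z$ in the interior of $K$, one has $V(z)\ge\inf_{U\in\cU}U(z)$.
\end{lem}

\begin{proof}
The function $V$ is concave, nonnegative and bounded on $K$, hence locally Lipschitz in the interior. Fix $\delta\in(0,1/4)$ and a bounded Lipschitz function $\tilde V$ on $\V$ that equals $V$ on $(1-\delta)K$. Fix $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$. Fix also a smooth even function $a>0$ on the sphere, extended by homogeneity of degree zero. Let $\Gamma$ be a centered Gaussian vector with covariance $\langle a^2vv^\top\rangle$.

We claim that, for $z\in(1-2\delta)K$ and $0<h<1/2$,
\begin{equation}\label{eq:dpp}
V(z)\ge h\langle a\rangle\int\chi+\sqrt{1-h}\int_Q\E\tilde V\big(z+\sqrt h\,\chi(x)\Gamma\big)dx-Ch^{3/2},
\end{equation}
with $C$ independent of $z$ and $h$. To prove this, we use an explicit test function on the first fraction $h$ of the scales and optimal test functions on the others.

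\smallskip\noindent\emph{Step 1: the coarse scales.}
Let $R=t^{h/d}$ and
\[
g=\chi g_0,\qquad g_0(x)=\frac1{\sqrt{c_dT}}\sum_{|\xi|\le R}a(\xi)|\xi|^{-d}\,\hat Y(\xi)e^{\ii\xi\cdot x}.
\]
By \eqref{eq:sum1}, the covariance of $\nabla^kg_0(x)$ tends to that of $\sqrt h\,\Gamma$. The derivatives of lower order have variance $O(1/T)$. Each of these variables has the form $Y(f)$ with $\|f\|_2\le C$ and $\|f\|_\infty\le Ct^{h/2}$, so by (P1) the cumulants of order three and higher tend to zero. Hence $\nabla^kg(x)\to\sqrt h\,\chi(x)\Gamma$ in law and in moments, and the moments are bounded uniformly in $x$. Also $\E|\nabla^{k+1}g(x)|^2\le C(1+R^2/T)$. In particular,
\begin{equation}\label{eq:gmoments}
\limsup_{t\to\infty}\E\|\nabla^kg\|_6^6\le Ch^3,\qquad R^{-1}\E\|\nabla^{k+1}g\|_2\to0.
\end{equation}
Since $\hat\varphi(\xi/R)=1+O(|\xi|/R)$, we also have for large $t$
\begin{equation}\label{eq:gain}
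\frac{\E Y(g*\varphi_{1/R})}{\sqrt{c_dT}}=\frac{\int\chi}{c_dT}\sum_{|\xi|\le R}a(\xi)|\xi|^{-d}\hat\varphi(\xi/R)=h\langle a\rangle\int\chi+o(1).
\end{equation}

Take $\tilde g$ from Lemma~\ref{lem:trunc} and put $w=\tilde g*\varphi_{1/R}$. For large $t$ we have $w\in C_c^\infty(Q)$, $N(\nabla^kw)\le\delta$ and $|\nabla^{k+1}w|\le CR$. Moreover,
\begin{equation}\label{eq:werrors}
\begin{aligned}
\|\nabla^k(w-g)\|_2&\le C\|\nabla^kg\|_6^3+CR^{-1}\|\nabla^{k+1}g\|_2,\\
|Y(w-g*\varphi_{1/R})|&\le C\|\nabla^kg\|_6^3\;\mathcal Y,
\end{aligned}
\end{equation}
where $\mathcal Y^2=Y(1)^2+\sum_\xi|\xi|^{-d}|\hat\varphi(\xi/R)\hat Y(\xi)|^2$ has expectation at most $CT$. The second bound follows from Cauchy--Schwarz, with Poincaré's inequality for the zero frequency.

\smallskip\noindent\emph{Step 2: the fine scales.}
Split $Q$ into $m^d$ equal cubes $q$, with $m=\lceil RT\rceil$. Fix $\eta\in(0,\delta/2)$ and a finite $\eta$-net $\mathcal N$ of $(1-\delta)K$ for the norm $N$. The oscillation of $\nabla^kw$ on $q$ is at most $C/T$. For large $t$ there is thus $y_q\in\mathcal N$ with $N(z+\nabla^kw-y_q)\le2\eta$ on $q$.

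If $g_q\in C_c^\infty(q)$ and $y_q+\nabla^kg_q\in K$, then convexity gives $N(y_q+(1-2\eta/\delta)\nabla^kg_q)\le1-2\eta$. Therefore
\[
w+(1-2\eta/\delta)\sum_qg_q\in\cG(z).
\]
For $y\in\mathcal N$, let $\Sigma_q(y)$ be the supremum of $Z_t(g_q)$ over all $g_q\in C_c^\infty(q)$ with $y+\nabla^kg_q\in K$. We have $\log(tm^{-d})\sim(1-h)T$. So \eqref{eq:scaling} and (P3) give
\begin{gather*}
\E\Sigma_q(y)\ge m^{-d}\sqrt{c_d\,tT}\,\big(\sqrt{1-h}\,V(y)-o(1)\big),\\
\E\max_{y\in\mathcal N}|\Sigma_q(y)-\E\Sigma_q(y)|\le C_\eta m^{-d}\sqrt t.
\end{gather*}
The second bound allows us to insert the random point $y_q$. Summing over $q$,
\[
\frac{\sup_{f\in\cG(z)}Y(f)}{\sqrt{c_dT}}\ge\frac{Y(w)}{\sqrt{c_dT}}+\sqrt{1-h}\int_Q\tilde V(z+\nabla^kw)\,dx-C\eta-e_t,
\]
where $\E|e_t|\to0$. Eliminate $w$ by the pathwise bounds \eqref{eq:werrors}, and take expectations. Let $t\to\infty$, using \eqref{eq:gmoments}, \eqref{eq:gain} and the convergence in law of $\nabla^kg(x)$. Letting $\eta\to0$ proves \eqref{eq:dpp}.

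\smallskip\noindent\emph{Step 3: mollification.}
For $\eps<\delta$, let $V_\eps$ be the convolution of $\tilde V$ with a smooth probability density supported in $\eps K$. It has bounded derivatives of all orders. On $(1-3\delta)K$ it is concave and nonnegative, and it satisfies \eqref{eq:dpp} in place of both $V$ and $\tilde V$. Expand this inequality to first order in $h$, and then let $\chi\uparrow1$. We obtain
\[
V_\eps(z)\ge\big\langle2a+a^2D^2V_\eps(z)[v]\big\rangle,\qquad z\in(1-3\delta)K,
\]
for every admissible $a$.

The function $U_0(z)=V_\eps(z)+\eps(C_0-|z|^2)$, with $C_0=\max_K|z|^2$, satisfies the same inequality and has a negative definite Hessian on $(1-3\delta)K$. For a given $z$, the choice $a=1/(-D^2U_0(z)[v])$ yields \eqref{eq:bellman}. It follows that
\[
U(z)=(1-3\delta)^{-1}U_0\big((1-3\delta)z\big)
\]
belongs to $\cU$. At interior points of $K$, $U(z)\to V(z)$ as $\eps\to0$ and then $\delta\to0$.
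\end{proof}

Lemmas~\ref{lem:upper} and~\ref{lem:lower} give the limit and its value. It remains to check positivity. A function $U\in\cU$ is positive and concave on the symmetric set $K$, so $U\le2U(0)$. On the sphere, $-D^2U[v]\le-C\Delta U$. Hence \eqref{eq:bellman} gives $-\Delta U\ge c/U(0)$ on $K$. Comparison with a paraboloid on a ball centered at $0$ and contained in $K$ gives $U(0)\ge c'/U(0)$, with $c'>0$ independent of $U$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We may take $L=1$. By \eqref{eq:depoisson}, it suffices to show that $\cE(tP)/b(t)\to\cI(\rho)$.

For every integer $\alpha=k$ we prove this with $\cI$ defined by \eqref{eq:variational}. Let us check that this implies the statement. The function $\phi$ is concave and nonnegative, so $\phi(z)+\phi(-z)\le2\kappa$. Together with the choice $u=0$, this gives the bounds in (ii). If $\phi$ is even, it gives $\cI(\rho)=\kappa\int\rho^\theta$. For odd $k$, the reflection of $Q$ through its center maps $\cG(z)$ onto $\cG(-z)$, so $\phi$ is even. For $k=d/2$, $\phi$ is even because $\cU$ is invariant under $z\mapsto-z$.

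\smallskip\noindent\emph{Step 1: reduction to step densities.}
Let $\mu$ be the singular part of $P$ and let $\eps>0$. There is a finite union of disjoint cubes, of total volume at most $\eps$, whose complement has $\mu$-measure at most $\eps$. Extend the test functions to $\R^d$. Lemmas~\ref{lem:uniform} and~\ref{lem:small} give
\[
\limsup_{t\to\infty}\cE(t\mu)/b(t)\le C(\eps^{\alpha/d}+\eps^\theta).
\]
By (P2), the singular part can therefore be discarded. For nonnegative integrable $\rho$ and $\rho'$, (P2) and Lemma~\ref{lem:uniform} give
\[
\limsup_{t\to\infty}|\cE(t\rho)-\cE(t\rho')|/b(t)\le C\|\rho-\rho'\|_1^\theta.
\]
Also $|\cI(\rho)-\cI(\rho')|\le2\kappa\int|\rho-\rho'|^\theta\le C\|\rho-\rho'\|_1^\theta$.

We may thus assume that $\rho$, no longer normalized, equals a constant $\rho_q>0$ on each of finitely many dyadic cubes $q$ of side $h\le1$ in the interior of $\cX$, and vanishes elsewhere. By subdividing, $h$ can be taken arbitrarily small.

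\smallskip\noindent\emph{Step 2: non-integer $\alpha$.}
Subtracting a polynomial on each cube gives an upper bound, and Lemma~\ref{lem:boundary}(b) gives a lower bound:
\[
\frac1{1+\eta}\sum_qh^\alpha\Phi_{\delta,\eta}(t\rho_qh^d)\le\cE(t\rho)\le\sum_qh^\alpha F(t\rho_qh^d)+O(\sqrt t).
\]
We have $h^\alpha b(t\rho_qh^d)/b(t)\to|q|\rho_q^\theta$. Apply Theorem~\ref{thm:cell} and Lemma~\ref{lem:boundary}(a), and let $\eta\to0$ and then $\delta\to0$.

\smallskip\noindent\emph{Step 3: integer $\alpha=k$, lower bound.}
Denote the integral in \eqref{eq:variational} by $I(u)$, and let $\|u\|_{\cH^\alpha}<1$. Compose $u$ with a slight contraction towards an interior point of $\cX$, and mollify. This gives smooth approximations whose seminorm is at most $[u]$, which converge to $u$ in $|\cdot|_\ell$, and whose $k$-th derivatives converge in $L^1$. Since $\phi$ is continuous in the interior of $K$, we may assume that $u$ is smooth on a neighborhood of $\overline\cX$.

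Fix $m\in([u],m_u)$, and let $z_q$ be the value of $\nabla^ku$ at the center of $q$. Take any $g_q\in C_c^\infty(q)$ with $z_q+\nabla^kg_q\in mK$. The function $f=u+\sum_qg_q$ satisfies $[f]\le m+Ch$ and $|f|_\ell\le|u|_\ell+Ch$. So $f\in\cH^\alpha(1)$ for small $h$. Since $\E Z_{t\rho}(u)=0$, \eqref{eq:scaling} and Theorem~\ref{thm:cell} give
\[
\liminf_{t\to\infty}\frac{\cE(t\rho)}{b(t)}\ge\sum_q|q|\rho_q^\theta\,m\,\phi(z_q/m).
\]
The right side tends to $I(u)$ as $h\to0$ and then $m\to m_u$.

\smallskip\noindent\emph{Step 4: integer $\alpha=k$, upper bound.}
Fix $\delta$ such that $1/\delta\ge5$ is an integer. We show that every $u\in\cH^\alpha(1)$ has a neighborhood $\mathcal O_u$ in $\cH^\alpha(1)$, for the norm $|\cdot|_\ell$, such that
\begin{equation}\label{eq:local}
\limsup_{t\to\infty}\frac{\E\sup_{f\in\mathcal O_u}Z_{t\rho}(f)}{b(t)}\le(1+\delta)\cI(\rho)+C\delta,
\end{equation}
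with $C$ independent of $u$ and $\delta$. This suffices. Indeed, by the Arzelà--Ascoli theorem, finitely many of these neighborhoods cover $\cH^\alpha(1)$. By (P3), the expectation of the largest of the corresponding suprema exceeds the largest of their expectations by $O(\sqrt t)$. We then let $\delta\to0$.

Put $m=m_u+\delta$, and let $\eta>0$ be small depending on $\delta$. On each cube $q$, let $p_q$ be the polynomial of degree at most $k$ with $\int_qD^\beta(u-p_q)=0$ for all $|\beta|\le k$. Then $z_q=\nabla^kp_q$ is the average of $\nabla^ku$ over $q$, so $N(z_q)\le m_u$. By the Morrey and Poincaré inequalities,
\[
\max_{|\beta|<k}h^{|\beta|-k}\sup_q|D^\beta(u-p_q)|\le C\Big(\frac1{|q|}\int_q|\nabla^ku-z_q|^{2d}\Big)^{1/(2d)}.
\]
Call $q$ \emph{good} if the left side is at most $\eta$. As $h\to0$, the dyadic averages of $\nabla^ku$ converge in $L^{2d}$. Hence the total volume of the cubes that are not good tends to zero, and
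\[
\sum_q|q|\rho_q^\theta\,m\,\phi(z_q/m)\to\int\rho^\theta m\,\phi(\nabla^ku/m)=(1+\delta)\,I\Big(\frac u{1+\delta}\Big).
\]
Fix $h$ such that this volume is at most $\delta$ and this sum is at most $(1+\delta)\cI(\rho)+\delta$. Let
\[
\mathcal O_u=\{f\in\cH^\alpha(1):|f-u|_\ell<\eta h^k\}.
\]

Every $f\in\mathcal O_u$ has $[f]\le m_u+\eta$. On a good cube, put $g_q=\chi_q(f-p_q)$, where $\chi_q$ is $\chi_\delta$ rescaled to $q$. By the Leibniz rule,
\[
N\big(z_q+\nabla^kg_q\big)\le N\big(\chi_q\nabla^kf+(1-\chi_q)z_q\big)+C_\delta\eta\le m,
\]
provided that $(1+C_\delta)\eta\le\delta$. Decompose $f=p_q+g_q+(f-p_q-g_q)$ on each good cube.
\begin{itemize}
\item The polynomials $p_q$ do not depend on $f$, so their contribution has mean zero.
\item By \eqref{eq:scaling} and Theorem~\ref{thm:cell}, the functions $g_q$ contribute at most $\sum_q|q|\rho_q^\theta m\phi(z_q/m)$ to the left side of \eqref{eq:local}.
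\item The remainders have seminorm at most $3$ and vanish off the boundary layers. These layers and the cubes that are not good have total volume at most $C\delta$. Since $\rho$ is bounded, Lemma~\ref{lem:small} bounds their contribution by $C\delta$.
\end{itemize}
This proves \eqref{eq:local} and the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:ext}}

(a) Let $D_n=n\,d_{\cH^\alpha(1)}(P_n,P)$. Changing one observation changes $D_n$ by at most $2$, and the same holds for $D_n^*=\max_{i\le n}D_i$. By McDiarmid's inequality, each of these variables deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2n)}$. The sequence $(D_n)$ is a submartingale, so Doob's inequality gives $\E D_n^*\le2(\E D_n^2)^{1/2}\le Cb(n)$.

Fix $\eta\in(0,1)$ and let $n_j=\lceil(1+\eta)^j\rceil$. Since $b(n)^2\ge c\,n\log n$, the Borel--Cantelli lemma and Theorem~\ref{thm:main} give $D_{n_j}/b(n_j)\to\cI(\rho)$ almost surely. By the triangle inequality, $\max_{n_j\le n\le n_{j+1}}|D_n-D_{n_j}|$ is bounded by a copy of $D^*_{n_{j+1}-n_j}$. By Borel--Cantelli again, it is almost surely at most $C\eta^\theta b(n_j)$ for large $j$. Let $\eta\to0$ along a sequence.

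(b) Replace $Z_\mu$ by $\sum_i\sigma_i\delta_{x_i}$, where $(x_i)$ is a Poisson process with intensity $\mu$. This process is centered, is independent on disjoint sets and has the same scaling. It satisfies (P1)--(P3), except that its odd cumulants vanish, and the analogue of \eqref{eq:depoisson} holds. The proofs of Theorems~\ref{thm:cell} and~\ref{thm:main} use only these properties, and odd cumulants enter only through upper bounds. They therefore apply, with a cell function $\phi'$ in place of $\phi$.

The new process is symmetric and $\cG(-z)=-\cG(z)$, so $\phi'$ is even. The limit is thus $\phi'(0)\int\rho^\theta$. When $\alpha=d/2$, the cell function is determined by $\lim G(J)/J$ or by $\cU$. Neither depends on the process, so $\phi'(0)=\kappa$. \qed

\end{document}
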